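# CONTINUITY AND DISCONTINUITY OF THE WATER CONTENT IN ELLIPTIC-PARABOLIC FILTRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded weak solutions of $V(p)_t=\operatorname{div}(A(x)\nabla p)$ are studied. The law $V$ is any nondecreasing, absolutely continuous function, and $A$ is symmetric, measurable, uniformly elliptic, and independent of time. In one and two space dimensions the water content $V(p)$ is shown to be always continuous. In dimension $d\ge3$ it can jump only between two levels at which $V$ satisfies two explicit integral conditions, and every behavior of $V$ near those levels that satisfies the conditions is realized by some law with a discontinuous solution. If $d\ge3$ and $V$ is constant outside a bounded interval, all solutions have continuous content if and only if $V$ satisfies Osgood's condition on both sides of every level. In particular, the three-dimensional Richards equation without gravity has discontinuous solutions for the Brooks–Corey and van Genuchten laws, when the soil contains a dry pocket.

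**Key words.** elliptic-parabolic equations, filtration equation, Richards equation, wetting and drying, confined-unconfined aquifers, continuity of weak solutions

**AMS subject classifications.** 35B65, 35K65, 35K67, 35R35, 76S05

## 1. Introduction.

This paper concerns the regularity of the solutions of

$$V(p)_t=\operatorname{div}(A(x)\nabla p) \tag{1}$$

in an open subset of $\mathbb R^d\times\mathbb R$. Here $p$ is a pressure potential and $V(p)$ is the water *content*. The matrix $A(x)$ is symmetric and measurable, with eigenvalues in $[1/\Lambda,\Lambda]$. The *law* $V:\mathbb R\to\mathbb R$ has both of the following properties:

V1. $V$ is continuous and nondecreasing;

V2. every open interval on which $V$ is not constant contains a point where $V$ has a finite, positive derivative.

Every nondecreasing, locally absolutely continuous function qualifies. A *solution* is a bounded function $p$, with $\nabla p\in L^2_{\rm loc}$, that satisfies (1) in the sense of distributions.

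For $V(p)=\max[l,\min(u,p)]$, an implicit time step for (1) leads to the piecewise linear systems

$$\max[\boldsymbol l,\min(\boldsymbol u,\mathbf x)]+T\mathbf x=\mathbf b \tag{2}$$

of Brugnano and Casulli [5]. They used these systems to compute flows with two moving boundaries, one enclosing the dry region and the other the fully saturated one. Casulli and Zanolli [8] extended the method to the laws of soil physics. A basic question about such flows is whether the two boundaries can collide or, more generally, whether the content can lose continuity.

This can happen. Let $d=3$, let $A$ be the identity, and set

$$P(\rho)=\begin{cases}0&\text{if }\rho\le1,\\ (\rho^3+3/\rho-4)/24&\text{if }1\le\rho\le2,\\ 7/6-15/(8\rho)&\text{if }\rho\ge2.\end{cases}$$

Define $V$ by $V(P(\rho))=\max[0,\min(1,\rho-1)]$. Direct substitution shows that $p=P(|x|/\sqrt{-t})$ solves (1) for $t<0$. The medium is dry for $|x|\le\sqrt{-t}$ and saturated for $|x|\ge2\sqrt{-t}$, although the pressure stays bounded.

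The following definition isolates the two features of $V$ that are responsible.

DEFINITION 1. *A continuous nondecreasing function $\beta$ on $[0,\infty)$, with $\beta(0)=0$, is* slow *if*

$$\int_0^1\frac{ds}{\beta(s)}<\infty, \tag{3}$$

*and it is* fast *if*

$$d\ge3\quad\text{and}\quad\int_1^\infty\beta(\rho^{2-d})\,\rho^{d-1}d\rho<\infty. \tag{4}$$

*The* ends *of an interval $[a,b]$, $a<b$, are the functions*

$$\beta_a(s)=V(a+s)-V(a),\qquad \beta^b(s)=V(b)-V(b-s).$$

*The interval is* singular *if one end is slow and the other is fast.*

For instance, $s^m$ is slow when $m<1$, and is fast when $d\ge3$ and $m>d/(d-2)$. Since $s/\beta(s)\le\int_0^s d\sigma/\beta(\sigma)$, one has the following.

LEMMA 1. *A slow function satisfies $\beta(s)\ge cs$ on each bounded interval, for some $c>0$. In particular, it is not fast.*

DEFINITION 2. *Let $Q_r=B_r(x_0)\times(t_0-r^2,t_0+r^2)$. The* limit levels *of a solution at $(x_0,t_0)$ are*

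$$a=\lim_{r\to0}\operatorname*{ess\,inf}_{Q_r}p,\qquad b=\lim_{r\to0}\operatorname*{ess\,sup}_{Q_r}p.$$

*The content is* discontinuous *at this point if $V(a)<V(b)$.*

If there is no such point, $V(p)$ agrees almost everywhere with a continuous function.

The main result, Theorem 3, states that *at a discontinuity of the content the limit levels bound a singular interval.* Conversely, Theorem 2 shows that every pair of absolutely continuous ends, one slow and one fast, occurs at a discontinuity for some law. Theorem 1 shows that, for $d\ge3$ and a given law that is constant for large $p$, any slow lower end produces a discontinuous solution.

Continuity for (1) is classical when the law degenerates at a single level [6, 7, 10, 22, 24]. Elliptic-parabolic laws with one saturated range were treated by DiBenedetto and Gariepy [12]; see [19] for recent results in one dimension. DiBenedetto and Vespri [13] allowed arbitrarily many singular levels under the coercivity condition

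$$V(k')-V(k)\ge c\,(k'-k),\qquad k<k', \tag{5}$$

for general operators if $d=2$ and for the Laplacian if $d\ge3$. Gianazza and Liao [15] treated measurable coefficients and finitely many jumps. Several of these works allow jumps of $V$, time-dependent coefficients, or lower order terms, which are not considered here. On the other hand, Theorem 3 does not restrict the number or the order of the degeneracies, and it does not assume (5). I am not aware of an earlier criterion of this kind, or of an earlier bounded solution with discontinuous content for a continuous, strictly increasing law.

Each of the two integral conditions is known in another role. Condition (3) is the condition for finite speed of propagation [21]. The integral in (4) appears in the work of Bénilan and Crandall [3], where it governs the loss of mass at infinity.

Discontinuous solutions are constructed in section 2, and the continuity theorem is proved in section 3. Section 4 applies the results to aquifers and soils. Section 5 summarizes them and states their limits.

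## 2. Existence of discontinuous solutions.

In this section $d\ge3$ and $A$ is the identity. The solutions describe the filling of a hole, as do the self-similar solutions of Aronson and Graveleau [2] for the porous medium equation. Here, however, the amplitude does not decay.

A *profile* is a bounded nondecreasing function $P\in C^1[0,\infty)$, constant on $[0,1]$, such that

$$F=\rho^{d-1}P',\quad W=V(P)\qquad\text{satisfy}\qquad dF=\tfrac12\rho^d\,dW. \tag{6}$$

LEMMA 2. *Let $P$ be a profile, $a=P(0)$, and $b=P(\infty)$. Set $p=P(|x|/\sqrt{-t})$ for $t<0$ and $p=b$ for $t\ge0$. Then $p$ is a solution in $\mathbb R^d\times\mathbb R$. It is continuous away from the origin, where its limit levels are $a$ and $b$.*

*Proof.* For $t<0$ one has $V(p)_t=\rho W'/(2|t|)$ and $\Delta p=\rho^{1-d}F'/|t|$ as distributions, and these agree by (6). Since $F$ is nondecreasing,

$$\rho P'(\rho)=\rho^{2-d}F(\rho)\le(d-2)\int_\rho^\infty\sigma^{1-d}F\,d\sigma\le(d-2)(b-a).$$

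Thus $|\nabla p|\le C/|x|$, which is locally square integrable. As $t\uparrow0$, $V(p(t))\to V(b)$ in $L^1_{\rm loc}$, so that (1) holds across $t=0$. The remaining assertions follow from the definition of $p$. ∎

THEOREM 1. *Let $d\ge3$, let $V$ be constant on a half-line $[u,\infty)$, and let $\beta_a$ be slow for some $a$. Then $V(p)_t=\Delta p$ has a solution $p\ge a$ whose content is discontinuous at the origin.*

*Proof.* Extend $\beta=\beta_a$ by zero to negative arguments. For $0<\kappa\le1$ consider, on $[1,\infty)$, the problem $P(1)=a$, $P'=\rho^{1-d}F$, with

$$F=\kappa+\frac12\rho^d\beta(P-a)-\frac d2\int_1^\rho\sigma^{d-1}\beta(P-a)\,d\sigma. \tag{7}$$

Since $\beta$ is bounded and continuous, Peano's theorem gives a global solution, and $P'$ is locally bounded uniformly in $\kappa$. As long as $P$ increases, integration by parts yields

$$F=\kappa+\frac12\int_1^\rho\sigma^d\,dW\ge\kappa+\frac12\beta(P-a).$$

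Hence $F$ never vanishes, and

$$\int_0^{P(\rho)-a}\frac{ds}{\beta(s)}\ge\frac12\int_1^\rho\sigma^{1-d}d\sigma. \tag{8}$$

Along a sequence $\kappa\to0$ the solutions converge locally uniformly to a nondecreasing solution with $\kappa=0$. By (3), inequality (8) passes to the limit, so that $P(\rho)>a$ for $\rho>1$. Moreover $P'(1)=0$, and one may set $P=a$ on $[0,1]$.

If $P$ never reaches $u$, it is bounded. Otherwise $F$ is eventually constant, and $P$ is bounded because $d\ge3$. Thus $P$ is a profile. Since $\beta(s)>0$ for $s>0$, one has $V(P(\infty))>V(a)$, and Lemma 2 applies. ∎

A saturated range is not essential, as the next result shows.

THEOREM 2. *Let $\beta_1$ be slow and $\beta_2$ fast, both absolutely continuous. There are an absolutely continuous law $V$ and a solution of $V(p)_t=\Delta p$ with discontinuous content, whose limit levels satisfy $\beta_a=\beta_1$ and $\beta^b=\beta_2$ near zero. If $\beta_1$ and $\beta_2$ are strictly increasing, so is $V$.*

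*Proof.* The function $F$ is built in three pieces. First, take the profile of Theorem 1 for the law $\beta_1(\min(s^+,1))$ and $a=0$. Restrict it to $[0,\rho_1]$, with $\rho_1>1$ so close to $1$ that $P(\rho_1)<1$ and $F(\rho_1)<1/2$.

Next, for a continuous $F:[\rho_2,\infty)\to[1/2,1]$, define

$$Z(\rho)=\int_\rho^\infty\sigma^{1-d}F\,d\sigma,\qquad \mathcal TF=1-\frac12\rho^d\beta_2(Z)-\frac d2\int_\rho^\infty\sigma^{d-1}\beta_2(Z)\,d\sigma.$$

One has $0<Z\le\rho^{2-d}$. By monotonicity, both subtracted terms are at most

$$C\int_{\rho/2}^\infty\sigma^{d-1}\beta_2(\sigma^{2-d})\,d\sigma.$$

By (4), $\mathcal T$ therefore maps this convex set of functions into itself if $\rho_2>\rho_1$ is large. It is continuous for locally uniform convergence, and it is compact because the functions $Z$ are uniformly Lipschitz. The Schauder–Tychonoff theorem gives a fixed point, which satisfies $dF=-\frac12\rho^d\,d[\beta_2(Z)]$.

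Finally, on $[\rho_1,\rho_2]$ let $F'=\lambda\rho^d$, where $\lambda>0$ is chosen so that $F$ is continuous. Set

$$P(\rho)=\int_1^\rho\sigma^{1-d}F\,d\sigma,\qquad W(\rho)=2\int_1^\rho\sigma^{-d}dF.$$

Then $P$ increases strictly on $[1,\infty)$ to a finite limit $b$. On $[\rho_2,\infty)$ one has $P=b-Z$ and $W=W(\infty)-\beta_2(Z)$. Define $V=W\circ P^{-1}$ on $[0,b)$, and extend it continuously with slope one. This law has the prescribed ends, and it is $C^1$ with positive derivative on $[P(\rho_1),P(\rho_2)]$. Lemma 2 concludes the proof. ∎

The choice $\beta_1=\sqrt s$, $\beta_2=s^4$, and $\Phi=V^{-1}$ gives the following.

COROLLARY 1. *For $d\ge3$ there is an increasing homeomorphism $\Phi$ of $\mathbb R$, locally Hölder continuous together with its inverse, such that $w_t=\Delta\Phi(w)$ has a bounded discontinuous solution with $\nabla\Phi(w)\in L^2_{\rm loc}$.*

## 3. Continuity of the content.

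It is now shown that a slow end and a fast end are present at every discontinuity.

THEOREM 3. *Let $V$ satisfy* V1 *and* V2*, and let $p$ be a solution of* (1)*. Then:*

1. *at any point where the content is discontinuous, the limit levels bound a singular interval;*
2. *if $p$ takes values in a compact interval $I$ with no singular subinterval, then for each $\omega>0$ there is $\sigma=\sigma(\omega,V,I,d,\Lambda)>0$ such that*
$$\operatorname*{ess\,osc}_{Q_{\sigma r}}V(p)\le\omega$$
*whenever $p$ is defined in $Q_r$.*

The case $d=1$ follows from $d=2$ by adding a variable, so it is assumed that $d\ge2$. Translations and the scaling $(x,t)\mapsto(rx,r^2t)$ preserve $V$ and $\Lambda$. Balls and cylinders are centered at the origin unless a center is shown.

Until Lemma 9 is proved, $a<b$ are fixed with $V(a)<V(b)$, and

$$a-\mu\le p\le b+\mu\quad\text{in }Q_R,\qquad 0<\mu\le1. \tag{9}$$

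Constants may depend on $V,a,b,d,\Lambda$ and on the numbers given in the hypotheses of a lemma, but not on $p$, $A$, or $\mu$. Statements are claimed for $R$ large enough and $\mu$ small enough, and these thresholds have the same dependence.

Inequalities between functions hold almost everywhere. The only times considered are Lebesgue points of $t\mapsto p(t)\in L^2_{\rm loc}$ at which $p(t)\in H^1_{\rm loc}$.

### 3.1. Preliminary estimates.

Let $\mathcal L=\operatorname{div}(A\nabla\,\cdot)$, let $D$ denote a ball or an annulus, and let $g_D\in H_0^1(D)$ solve $-\mathcal Lg_D=1$. Three standard facts are used; see [16, Theorems 8.16, 8.18, 8.29] and [17, Theorem 1.1].

E1. If $v\ge0$ and $-\mathcal Lv\ge0$ in $B_r$, and $0<\kappa<1$, then the infimum of $v$ on $B_{\kappa r}$ is at least $c(\kappa)$ times its mean there.

E2. If $v\in H_0^1(D)$ and $-\mathcal Lv=f$, then $\|v\|_{C^\alpha(\bar D)}\le C(D)\|f\|_{L^d}$ for some $\alpha>0$. Moreover, $0\le g_D\le C(\operatorname{diam}D)^2$ and $\max g_{B_r}\ge cr^2$.

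E3. If $d\ge3$ and $K\ge8$, the Green function of $B_K$ satisfies $G(x,y)\ge c|x-y|^{2-d}$ for $|y|\le1$ and $|x|\le K/4$, with $c$ independent of $K$.

The following chain rule is known [1, 20]; its proof is recalled for completeness.

LEMMA 3. *Let $\varphi,\zeta\in H^1(D)\cap L^\infty(D)$, $\zeta\ge0$, and let $\psi$ be Lipschitz and nondecreasing. Suppose that $v(t)=\zeta\psi(p(t)-\varphi)\in H_0^1(D)$ on a time interval. Then, on that interval,*

$$E(t)=\int_D\zeta\int_\varphi^{p(t)}\psi(s-\varphi)\,dV(s)\,dx\qquad\text{satisfies}\qquad E'=-\int_DA\nabla p\cdot\nabla v.$$

*Proof.* By monotonicity and by (1), for any two times,

$$E(t')-E(t)\ge\int_D[V(p(t'))-V(p(t))]\,v(t)=-\int_t^{t'}\!\!\int_DA\nabla p(s)\cdot\nabla v(t)\,dx\,ds.$$

Take $t'=t\pm h$, divide by $h$, and let $h\to0$ in the sense of distributions. The two signs give opposite inequalities. ∎

With $\varphi=0$, $\psi(s)=s$, and $\zeta$ the square of a cutoff function, one obtains

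$$\int_{-4}^4\int_{B_K}|\nabla p|^2\le C(K). \tag{10}$$

Also, if $D$ has radius $r$ and a fixed shape, Poincaré's inequality gives, for $k<k'$,

$$\frac{|\{p(t)\le k\}\cap D|}{|D|}\cdot\frac{|\{p(t)\ge k'\}\cap D|}{|D|}\le\frac{Cr^{2-d}}{(k'-k)^2}\int_D|\nabla p(t)|^2. \tag{11}$$

The next lemma, of De Giorgi type, is the only place where V2 is needed.

LEMMA 4. *Let $a\le k<k'\le b$ and $V(k)<V(k')$. There are $\theta,\nu\in(0,1)$ such that, for any ball $B_r(x_1)$ with $r\le1$,*

$$|\{p(t_1)>k\}\cap B_r(x_1)|\le\nu|B_r|$$

*implies $p\le k'$ in $B_{r/2}(x_1)\times(t_1+\theta r^2/4,\ t_1+\theta r^2)$.*

*Proof.* One may take $x_1=0$, $t_1=0$, and $r=1$. Choose $k_*\in(k,k')$ with $0<V'(k_*)<\infty$, and set $k_j=k_*-2^{-j}\delta$. For a small fixed $\delta$ one has $k_0\ge k$ and, by differentiability at $k_*$,

$$\int_{k_j}^{k_{j+1}}(s-k_j)\,dV(s)\ge c\,4^{-j}\qquad\text{for all }j\ge0.$$

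Let $r_j=(1+2^{-j})/2$, and let $\chi_j$ be a standard cutoff between $B_{r_{j+1}}$ and $B_{r_j}$. Put

$$f_j=\chi_j(p-k_j)^+,\qquad m_j(t)=|\{p(t)>k_j\}\cap B_{r_j}|.$$

Lemma 3, with $\varphi=k_j$, $\psi(s)=s^+$, and $\zeta=\chi_j^2$, yields for $s<t$

$$m_{j+1}(t)+\int_s^t\!\!\int|\nabla f_j|^2\le C^{j+1}\Big(m_j(s)+\int_s^tm_j\Big). \tag{12}$$

Take $\nu=\theta^d$. Applying (12) $d$ times with $s=0$ gives $m_d\le C\theta^d$ on $(0,\theta)$.

Now let $s_j=(1-2^{-j})\theta/4$ and $X_j=\int_{s_j}^\theta m_j$. Averaging (12) over $s\in(s_j,s_{j+1})$, one has

$$\sup_{s_{j+1}<t<\theta}m_{j+1}(t)+\int_{s_{j+1}}^\theta\int|\nabla f_j|^2\le C^{j+1}X_j/\theta.$$

The Faber–Krahn inequality gives

$$m_{j+2}\le C4^j\int f_{j+1}^2\le C4^jm_{j+1}^{2/d}\int|\nabla f_{j+1}|^2.$$

Consequently, $X_{j+2}\le C^{j+1}(X_j/\theta)^{1+2/d}$. By the usual iteration lemma [11, Chapter I, Lemma 4.1], $X_j\to0$ provided that $X_d\le c\,\theta^{1+d/2}$. Since $X_d\le C\theta^{1+d}$, this holds for small $\theta$. ∎

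### 3.2. Comparison with implicit time steps.

Only the upper end is discussed. The lower end is reduced to it by replacing $p$ with $-p$ and $V(s)$ with $-V(-s)$. Set

$$\beta=\beta^b,\qquad z=b+\mu-p,\qquad\gamma(s)=V(b+\mu)-V(b+\mu-s).$$

Then $0\le z\le M:=b-a+2$ and $\gamma(z)_t=\mathcal Lz$. Moreover, $\gamma\to\beta$ uniformly on $[0,M]$ as $\mu\to0$.

Lower bounds for $z$ are obtained from the analogue of (2) in continuous space,

$$\gamma(\varphi_j)-h\mathcal L\varphi_j=\gamma(\varphi_{j-1})\quad\text{in }D,\qquad j=1,\dots,N, \tag{13}$$

with Dirichlet data independent of $j$. Each step is solved by minimizing a strictly convex functional. If $\varphi_0$ and the boundary data lie in $[0,s]$, $s\le M$, so do all the $\varphi_j$.

Let $\varphi$ and $\tilde\varphi$ solve one step with the same boundary data and with right-hand sides $f$ and $\tilde f$. Set $S_\kappa(s)=\min(s^+/\kappa,1)$. Testing with $(\varphi-\tilde\varphi)^+$, and with $S_\kappa(\varphi-\tilde\varphi)$ as $\kappa\to0$, gives

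$$f\le\tilde f\ \Longrightarrow\ \varphi\le\tilde\varphi,\qquad\qquad\int_D(\gamma(\varphi)-\gamma(\tilde\varphi))^+\le\int_D(f-\tilde f)^+. \tag{14}$$

The next estimate follows the method of nonlinear semigroup theory [9].

LEMMA 5. *Let $t=s_0+Nh$ and $\tau>0$. Suppose that $\varphi_0\le z(s)$ in $D$ for $|s-s_0|<\tau$, and that the Dirichlet data do not exceed $z(s)$ for $s_0-\tau<s<t$. Then*

$$\int_D(\gamma(\varphi_N)-\gamma(z(t)))^+\le\gamma(M)|D|\,\frac{h(Nh+\tau)}{\tau^2}.$$

*Proof.* Take $s_0=0$ and let $e_j(s)=\int_D(\gamma(\varphi_j)-\gamma(z(s)))^+$. For $j\ge1$, apply Lemma 3 to $z$ and $\gamma$, with $\varphi=\varphi_j$, $\zeta=1$, and $\psi(s)=-S_\kappa(-s)$. One obtains

$$E'=\int_DA\nabla z\cdot\nabla S_\kappa(\varphi_j-z)\le\int_DA\nabla\varphi_j\cdot\nabla S_\kappa(\varphi_j-z).$$

By (13), letting $\kappa\to0$ gives, in the sense of distributions,

$$he_j'\le-\int_{\{\varphi_j>z\}}[\gamma(\varphi_j)-\gamma(\varphi_{j-1})]\le e_{j-1}-e_j.$$

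The functions

$$f_j(s)=\gamma(M)|D|\,\tau^{-2}\big[(jh-s)^2+h(s+\tau)\big]$$

satisfy $hf_j'=f_{j-1}-f_j$. Now $e_j\le\gamma(M)|D|\le f_j(-\tau)$. Also $e_0\le f_0$ on $(-\tau,t)$, since $e_0$ vanishes for $|s|<\tau$. Induction on $j$ gives $e_j\le f_j$, and the assertion is $e_N(Nh)\le f_N(Nh)$. ∎

If the end is not slow, positivity travels any distance in an arbitrarily short time.

LEMMA 6. *Suppose that $\beta$ is not slow. Given $\varepsilon>0$, $\rho,\tau\in(0,1]$, and $K\ge1$, there is $\delta>0$ with the following property. If $z\ge\varepsilon$ in $B_\rho(x_1)\times(-\tau,\tau)$, where $|x_1|\le K$, then $z\ge\delta$ in $B_1\times(-\tau/2,\tau)$.*

*Proof.* One first finds $c_0\in(0,1)$ and $C_0$, depending only on $d$ and $\Lambda$, such that for concentric balls

$$z\ge s\ \text{ in }B_r\times(t_1,t_2)\quad\Longrightarrow\quad z\ge c_0s\ \text{ in }B_{2r}\times(t_1+T,t_2), \tag{15}$$

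whenever $T>0$ and $T\ge C_0r^2\gamma(s)/s$.

Consider (13) in $D=B_{3r}\setminus\bar B_r$, with $h=T/N$ and $\varphi_0=0$. The boundary values are $s$ on the inner sphere and $0$ on the outer one. By (14), the $\varphi_j$ increase with $j$. The mean $Z$ of $\varphi_1,\dots,\varphi_N$ satisfies $\mathcal LZ=\gamma(\varphi_N)/T\le\gamma(s)/T$. Hence

$$\varphi_N\ge Z\ge\varphi:=v-\frac{\gamma(s)}Tg_D,$$

where $v$ is the $\mathcal L$-harmonic function with the same boundary values. Extended by $s$, the function $v$ is a supersolution in $B_{3r}$. By E1, $v\ge2c_0s$ in $B_{2r}$. By E2, $\varphi\ge c_0s$ in $D\cap B_{2r}$ for a suitable $C_0$.

Lemma 5, with $N\to\infty$, gives $\gamma(z(t))\ge\gamma(\varphi)$ for $t_1+T<t<t_2$. Since $\gamma$ may be flat, one more step is needed. On this time interval the functional of Lemma 3, with $\zeta=1$ and $\psi(s)=\min(s,0)$, vanishes identically. Therefore

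$$\int_DA\nabla z\cdot\nabla(\varphi-z)^+=0.$$

Together with $\mathcal L\varphi\ge0$, this gives $\nabla(\varphi-z)^+=0$. Thus $z\ge\varphi$, and (15) follows.

Next, set $s_j=c_0^j\varepsilon$ and $w_j=\min(1,s_j/\beta(s_j))$, with $w_j=1$ if $\beta(s_j)=0$. Since

$$\int_{s_{j+1}}^{s_j}\frac{ds}{\beta(s)}\le\frac{s_{j+1}}{c_0\,\beta(s_{j+1})},$$

the failure of (3) implies $\sum w_j=\infty$. Let

$$r_j=\lambda w_j,\qquad\lambda=\min\Big(\rho,\frac{\tau}{4C_0(K+2)}\Big),$$

and choose $J$ so that $K+1\le\sum_{j<J}r_j\le K+2$. For small $\mu$ one has $\gamma(s_j)\le2s_j/w_j$ for all $j<J$.

Suppose that $z\ge s_j$ in a ball of radius at least $\rho$, from some time up to $\tau$. Apply (15) to the balls of radius $r_j$ contained in it. One obtains $z\ge s_{j+1}$ in a ball whose radius is larger by $r_j$, after a delay $2C_0r_j^2/w_j=2C_0\lambda r_j$. After $J$ steps the ball contains $B_1$, and the total delay is at most $\tau/2$. One may take $\delta=s_J$. ∎

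The pointwise hypothesis of Lemma 6 can be replaced by a lower bound on the mass. The idea of selecting a small ball in which the solution is nearly constant comes from [13].

LEMMA 7. *Suppose that $\beta$ is not slow. Given $K\ge1$ and $\delta_0,\tau_0\in(0,1]$, there is $\delta>0$ such that*

$$\int_{B_K}\gamma(z(t))\ge\delta_0\qquad\text{for }-\tau_0<t<0 \tag{16}$$

*implies $z\ge\delta$ in $Q_\delta$.*

*Proof.* For small $\mu$, (16) gives $\int_{B_K}[V(b)-V(p(t))]\ge\delta_0/2$. Choose $a<k_0<k<k'<b$, with $V(k)<V(k')$ and with $V(k_0)$ close enough to $V(b)$. Then

$$|\{p(t)\le k_0\}\cap B_K|\ge\delta_1>0\qquad\text{for }-\tau_0<t<0.$$

Let $\theta$ and $\nu$ be given by Lemma 4 for $k,k'$.

The intervals $(-2\tau,-\tau)$, with $\tau=2^{-i}\theta\tau_0/3$ and $1\le i\le N$, are disjoint. By (10), one of them contains a time $t_1$ with

$$\tau\int_{B_{K+2}}|\nabla p(t_1)|^2\le C/N.$$

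Set $r^2=3\tau/\theta\le1$. Cover $B_K$ by balls of radius $r$, centered in $B_K$, with bounded overlap. Call such a ball $B$ *bad* if $r^{2-d}\int_B|\nabla p(t_1)|^2>\lambda$. The bad balls have total volume at most $C/(\theta\lambda N)$.

If this is less than $\delta_1/2$, then $\{p(t_1)\le k_0\}$ fills at least a fraction $c\,\delta_1K^{-d}$ of some ball that is not bad. By (11), $\{p(t_1)>k\}$ fills at most a fraction $C\lambda$ of the same ball. Choose $\lambda$ so that $C\lambda\le\nu$, and then choose $N$ large.

Lemma 4 now gives $z\ge b-k'$ in a ball of radius $r/2$, for $|t|<\tau/4$. Both $r$ and $\tau$ are bounded below by constants, so that Lemma 6 applies. ∎

If the end is not fast, positivity at an earlier time is never lost.

LEMMA 8. *Suppose that $\beta$ is not fast. Given $\rho\in(0,1]$ and $\varepsilon$ with $\beta(\varepsilon)>0$, there is $\delta>0$ with the following property. If $z\ge\varepsilon$ in $B_\rho\times J$ for some open interval $J\subset(-3,-1)$, then $z\ge\delta$ in $Q_\delta$.*

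*Proof.* Fix $s_0\in J$ and $t\in(-1,1)$, and let $h=(t-s_0)/N$, so that $Nh\le4$. Consider (13) with zero boundary data and with

$$\varphi_0=\varepsilon g/\max g,\qquad g=g_{B_\rho},$$

extended by zero outside $B_\rho$. Lemma 5 applies, and its right-hand side tends to zero as $N\to\infty$. The bounds below are independent of $N$, $t$, and $J$.

*Case 1: $\beta$ is slow.* Take $D=B_\rho$. Since $-\mathcal L\varphi_0\ge0$, (14) shows that the $\varphi_j$ decrease with $j$. Hence $-\mathcal L\varphi_N\ge0$.

Let $e\ge0$ be the first Dirichlet eigenfunction of $-\mathcal L$, with $\|e\|_2=1$ and eigenvalue $\lambda\le C$. Nash's inequality gives $\int e\ge c$. Put

$$m_j=\int_D\big(\gamma(\varphi_j)+\|\gamma-\beta\|_\infty\big)e,$$

where the norm is taken on $[0,M]$. By Lemma 1, $\int\varphi_je\le Cm_j$. Testing (13) with $e$ then gives

$$m_{j-1}=m_j+h\lambda\int_D\varphi_je\le(1+Ch)m_j.$$

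Moreover, $m_0\ge c\int ge=c\lambda^{-1}\int e\ge c$. Consequently $m_N\ge c$, and $\int\gamma(\varphi_N)e\ge c$ for small $\mu$.

By the uniform continuity of $V$, it follows that $\varphi_N\ge c$ on a set of measure at least $c$. Half of this set lies in $B_{\kappa\rho}$, for a fixed $\kappa\in(1/2,1)$. By E1, $\varphi_N\ge\delta_1>0$ in $B_{\rho/2}$. Lemma 5 now yields

$$\gamma(z(t))\ge\gamma(\delta_1)\ge\beta(\delta_1)/2>0\quad\text{in }B_{\rho/2}.$$

Using uniform continuity again, one obtains $z(t)\ge\delta$ there.

*Case 2: $\beta$ is not slow.* Take $D=B_K$, $K\ge8$, and put $m=\int_D\gamma(\varphi_N)$. It is enough to find constants $K$ and $\delta_0>0$ such that $m\ge\delta_0$. Indeed, Lemma 5 then gives (16), and Lemma 7 concludes the proof.

Since $\varphi_1\ge0$, the function $v=S_\kappa(\varphi_0-\varphi_1)$ belongs to $H_0^1(B_\rho)$. Thus

$$\int[\gamma(\varphi_0)-\gamma(\varphi_1)]v=h\int A\nabla\varphi_1\cdot\nabla v\le h\int A\nabla\varphi_0\cdot\nabla v\le Ch.$$

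Letting $\kappa\to0$ and using (14), one has $\int(\gamma(\varphi_{j-1})-\gamma(\varphi_j))^+\le Ch$ for all $j$. Set $\Phi=\max_j\varphi_j$. Then

$$\int_D\gamma(\Phi)\le m+\sum_{j=1}^N\int_D(\gamma(\varphi_{j-1})-\gamma(\varphi_j))^+\le m+C_1, \tag{17}$$

with $C_1$ independent of $K$.

Let $U\in H_0^1(D)$ solve $-\mathcal LU=\gamma(\varphi_0)$. Summing (13) gives $-\mathcal L(h\sum_{j\ge1}\varphi_j)=\gamma(\varphi_0)-\gamma(\varphi_N)$. Hence, by E2,

$$4\Phi\ge U-C(K)\,m^{1/d}. \tag{18}$$

Also $\int\gamma(\varphi_0)\ge c$ for small $\mu$, because $\beta(\varepsilon)>0$ and $\varphi_0$ is uniformly Hölder continuous with maximum $\varepsilon$.

If $d=2$, let $v\in H_0^1(D)$ equal $1$ in $B_1$ and satisfy $\int|\nabla v|^2=2\pi/\log K$. Then

$$\Big(\int\gamma(\varphi_0)\Big)^2=\Big(\int A\nabla U\cdot\nabla v\Big)^2\le\frac{2\pi\Lambda}{\log K}\int U\gamma(\varphi_0).$$

Therefore $\max U\ge c\log K$. Fix $K$ so that $c\log K\ge4\varepsilon+1$. Since $\Phi\le\varepsilon$, (18) bounds $m$ from below.

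If $d\ge3$, E3 gives $U\ge8c_1|x|^{2-d}$ for $1\le|x|\le K/4$, with $c_1\in(0,1)$ independent of $K$. Since (4) fails, one can fix $K$ so that

$$\int_{1<|x|<K/4}\beta(c_1|x|^{2-d})\,dx\ge C_1+3.$$

For small $\mu$, the same integral with $\gamma$ in place of $\beta$ is at least $C_1+2$. Suppose that $m\le1$ and $C(K)m^{1/d}\le4c_1K^{2-d}$. Then (18) gives $\Phi\ge c_1|x|^{2-d}$ on this annulus, which contradicts (17). Thus $m$ is again bounded from below. ∎

### 3.3. Reduction of the oscillation.

The use of the Green function as a weight in the next proof is borrowed from the theory of elliptic systems [18].

LEMMA 9. *If $V(a)<V(b)$ and $[a,b]$ is not singular, there are $\mu,R,\delta>0$ such that* (9) *implies*

$$p\le b-\mu\ \text{ in }Q_\delta\qquad\text{or}\qquad p\ge a+\mu\ \text{ in }Q_\delta.$$

*Proof.* It suffices to show that $z\ge\delta$ in $Q_\delta$, possibly after exchanging the two ends, and then to take $\mu\le\delta/2$. By Lemma 1, either neither end is slow or neither end is fast.

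*Case 1: neither end is slow.* Let $\chi\ge0$ be smooth, supported in $B_1$, with integral one. Put $m(t)=\int V(p(t))\chi$ and $\omega=V(b)-V(a)$. By (1) and (10),

$$|m(t)-m(t')|\le C|t-t'|^{1/2}.$$

Hence, on a fixed interval $(-\tau_0,0)$, either $m\le V(b)-\omega/4$ throughout or $m\ge V(a)+\omega/4$ throughout. By symmetry one may assume the former. Then (16) holds with $K=1$, and Lemma 7 applies.

*Case 2: neither end is fast.* One first shows that, with $C$ independent of $\varrho\in(0,1)$,

$$\int_{-3}^{-2}\int_{\varrho<|x|<1}|x|^{2-d}|\nabla p|^2\le C. \tag{19}$$

For $d=2$ this follows from (10). For $d\ge3$, let $\zeta\in H_0^1(B_8)$ solve $-\mathcal L\zeta=\mathbf 1_{B_\varrho}/|B_\varrho|$. Lemma 3, with $\varphi=0$ and $\psi(s)=s$, gives

$$E'=-\int\zeta A\nabla p\cdot\nabla p-\int A\nabla f\cdot\nabla\zeta,\qquad f=p^2/2.$$

Let $\bar f$ be the $\mathcal L$-harmonic function with the boundary values of $f$. The last integral is the mean of $f-\bar f$ over $B_\varrho$, which is bounded by the maximum principle. Moreover, $\int\zeta$ is the mean of $g_{B_8}$ over $B_\varrho$, so that $|E|\le C$. Finally, E3 gives $\zeta\ge c|x|^{2-d}$ for $\varrho<|x|<1$. This proves (19).

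Choose levels $k_1<k_2<k_3<k_4$ with

$$V(a)<V(k_1)<V(k_2)<V(k_3)<V(k_4)<V(b).$$

Let $\nu$ be admissible in Lemma 4 for $k_3,k_4$ and, after reflection, for $k_2,k_1$. Fix $\kappa$ with $\kappa^d=\nu/2$, and use (19) with $\varrho=\kappa^N$. There are $t_1\in(-3,-2)$ and $r\in[\kappa^N,1]$ such that

$$r^{2-d}\int_{\kappa r<|x|<r}|\nabla p(t_1)|^2\le C/N.$$

For a large fixed $N$, (11) shows that one of the sets $\{p(t_1)>k_3\}$ and $\{p(t_1)<k_2\}$ fills at most a fraction $\nu/2$ of this annulus. It therefore fills at most a fraction $\nu$ of $B_r$. By symmetry, assume that it is the first set.

By Lemma 4, $z\ge b-k_4$ in $B_{r/2}\times J$ for an interval $J\subset(-3,-1)$. Lemma 8 applies with $\rho=\kappa^N/2$ and $\varepsilon=b-k_4$. ∎

*Proof of Theorem* 3. Let $a,b$ be the limit levels at a discontinuity, and suppose that $[a,b]$ is not singular. Take $\mu$ and $R$ from Lemma 9. After rescaling a small enough cylinder, (9) holds. The conclusion of Lemma 9 then contradicts the definition of $a$ or that of $b$.

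For the second assertion, the pairs $(a,b)\in I^2$ with $V(b)-V(a)\ge\omega$ form a compact set. Cover it by finitely many open squares centered at such pairs, each with half-side one half of the corresponding $\mu$. Let $\mu_0$ be the least of these $\mu$, and $\sigma_0<1$ the least of the ratios $\delta/R$.

If the oscillation of $V(p)$ in $Q_r$ is at least $\omega$, the essential infimum and supremum of $p$ in $Q_r$ form a point of one of the squares. Lemma 9 then gives

$$\operatorname*{ess\,osc}_{Q_{\sigma_0r}}p\le\operatorname*{ess\,osc}_{Q_r}p-\mu_0/2.$$

This can be repeated at most $2|I|/\mu_0$ times. ∎

COROLLARY 2. *Let $V$ satisfy* V1 *and* V2*. Every solution of* (1) *has continuous content in each of the following cases:*

1. *$d\le2$;*
2. *$V$ is locally Lipschitz;*
3. *$V$ satisfies* (5)*.*

*Proof.* No end is fast in the first and third cases, and no end is slow in the second. ∎

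For laws that level off on both sides, like the one in (2), the answer is complete.

COROLLARY 3. *Let $d\ge3$, and let $V$ satisfy* V1 *and* V2 *and be constant outside a bounded interval. The following are equivalent:*

1. *every solution of $V(p)_t=\Delta p$ has continuous content;*
2. *every solution of* (1)*, for every admissible $A$, has continuous content;*
3. *for every $k\in\mathbb R$ and for both signs, Osgood's condition holds:*
$$\int_0^1\frac{ds}{|V(k\pm s)-V(k)|}=\infty.$$

*Proof.* The third statement implies the second by Theorem 3, and the second contains the first. If the third fails, Theorem 1, applied to $V(s)$ or to $-V(-s)$, shows that the first fails. ∎

## 4. Applications to aquifers and soils.

### 4.1. Confined-unconfined aquifers.

Consider the aquifer model of [5], with horizontal bottom and ceiling at distance $H_0$, and without sources. Let $\eta$ be the piezometric head above the bottom, and let $H=\max[0,\min(H_0,\eta)]$ be the water depth. The flow satisfies

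$$\varepsilon_0H_t=\operatorname{div}(\kappa H\nabla\eta).$$

The porosity $\varepsilon_0$ is constant. The conductivity $\kappa(x,y)$ may be any symmetric, measurable, uniformly elliptic matrix. The potential $p=\int_0^\eta\max[0,\min(H_0,s)]\,ds$ solves (1) with $d=2$, $A=\kappa$, and

$$V(p)=\varepsilon_0\min\big(H_0,\sqrt{2p^+}\,\big). \tag{20}$$

By Theorem 3, $H$ is continuous whenever $p$ is a bounded weak solution. The dry region $\{H=0\}$ and the confined region $\{H=H_0\}$ therefore never touch. On a compact subset of space-time, their distance has a positive lower bound that depends only on $\varepsilon_0$, $H_0$, $\Lambda$, the bound on $p$, and the distance from the boundary.

This conclusion depends on the model being two-dimensional. The law (20) has a slow end at $p=0$, so that for $d=3$ it has discontinuous solutions by Theorem 1.

### 4.2. Unsaturated soils.

Without gravity, the Richards equation for the pressure head $\psi$ reads

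$$\vartheta(\psi)_t=\operatorname{div}(k(\psi)A\nabla\psi).$$

Assume that $\vartheta$ is nondecreasing and locally Lipschitz, and exceeds its finite residual value $\vartheta_r=\vartheta(-\infty)$. Assume that $k$ is positive, continuous, and integrable at $-\infty$, and that both functions are constant for $\psi\ge0$.

The Kirchhoff potential $p=\int_{-\infty}^\psi k$ leads to (1) with $V(p)=\vartheta(\psi)$. The value $p=0$ represents soil at the residual content. Since $V$ is locally Lipschitz on $(0,\infty)$, only the end $\beta_0$ can be slow. Theorems 1 and 3 then give the following.

COROLLARY 4. *Under these assumptions, and for $d=3$, the water content of all solutions $p\ge0$, in all admissible media $A$, is continuous if and only if*

$$\int_{-\infty}^0\frac{k(\psi)}{\vartheta(\psi)-\vartheta_r}\,d\psi=\infty. \tag{21}$$

Table 1 applies this test to three common laws.

TABLE 1. *The criterion* (21) *for three soil laws.*

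| Law | Integrand as $\psi\to-\infty$ | Content for $d=3$ |
|---|---|---|
| Gardner [14], with $\vartheta-\vartheta_r$ proportional to $k$ | constant | always continuous |
| Brooks–Corey [4], index $\lambda>0$ | $(-\psi)^{-2-2\lambda}$ | can be discontinuous |
| van Genuchten–Mualem [23], exponent $q>1$ | $(-\psi)^{-(3q+1)/2}$ | can be discontinuous |

For the last two laws, $V'$ is positive throughout the unsaturated range. By Theorem 3, the upper limit level of the solution of Theorem 1 must then be a saturated one. Hence the content jumps over its whole range, from residual to saturated.

*Remark* 1. The discontinuity requires soil whose potential reaches or approaches zero. If $p$ is bounded away from zero, Theorem 3 gives continuity for all three laws.

*Remark* 2. In every neighborhood of a discontinuity, any continuous approximation of the content has a maximum error of at least $(V(b)-V(a))/2$. Thus, when (21) fails, no numerical method with continuous reconstruction can converge uniformly for all bounded three-dimensional solutions.

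## 5. Conclusions.

For laws satisfying V1 and V2, and for measurable, time-independent, symmetric coefficients, a discontinuity of the water content requires a slow end and a fast end. In the plane no end is fast, and the content is always continuous. In higher dimensions every pair of absolutely continuous slow and fast ends occurs for some law. For laws that are constant outside a bounded interval, and for the soil laws of section 4.2, this yields a necessary and sufficient condition for continuity.

For a general fixed law, the presence of a singular interval has only been shown to be necessary for a discontinuity. The modulus of continuity in Theorem 3 is uniform but not explicit. Gravity, sources, sloping beds, and time-dependent coefficients are not covered by the proofs.
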